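# Power Diagrams Characterize Maximal Belief Model Constraints for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal belief model constraint divides the simplex of posterior beliefs into one cell per signal. Frongillo and Witkowski proved that such a constraint admits a strictly truthful single-task minimal peer prediction mechanism exactly when it is a power diagram. We prove the same characterization for any finite number of i.i.d. tasks and arbitrary payment rules, when an agent may base each report on all of her signals. Linking tasks therefore makes no new maximal constraint implementable. The conclusion already follows from weak truthfulness on the whole constraint together with strict truthfulness at one belief model. It also holds for agents who use the same strategy on every task, provided that at one belief model the cost of lying has a positive lower bound independent of the prior. Examples show that neither maximality nor this independence can be dropped.

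Additional Key Words and Phrases: Peer Prediction, Information Elicitation, Power Diagrams, Multi-Task Mechanisms

## 1. INTRODUCTION

Platforms that collect human judgments rarely ask one question at a time. A crowd worker labels a batch of images, and a student grades several essays. The platform usually cannot check the answers, so peer prediction mechanisms pay each participant by comparing her reports with those of her peers [Miller et al. 2005]. A mechanism is *minimal* if it asks only for the answers, or *signals*, and not for beliefs.

A minimal mechanism needs some assumption on how signals affect beliefs. Frongillo and Witkowski [2017] express this as a *belief model constraint*, which assigns to each signal a cell of possible posteriors. The constraint is *maximal* if the cells fill the simplex. Building on Lambert and Shoham [2009], they show that a maximal constraint has a truthful single-task mechanism if and only if it is a power diagram.

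With several tasks, the designer can use reports on one task to adjust the payments on another [Dasgupta and Ghosh 2013; Shnayder et al. 2016; Kong 2020]. One might expect this to enlarge the class of constraints. If an agent sees the same signal on every task, her peer's reports are repeated draws from one posterior. In property elicitation, repeated draws already permit cells that are not those of a power diagram [Casalaina-Martin et al. 2017].

The closest earlier work is by Zheng, Yu, and Chen [2021]. They characterize what can be elicited by *scoring mechanisms*, which pay for each of an agent's reports separately. For general mechanisms they give a necessary condition. They also point out that treating the batch as one large task gives a diagram of exponential dimension, which is hard to interpret. Kong [2026] and Aznag et al. [2026] constrain general mechanisms that must be truthful for all joint distributions of signals, and Frongillo [2026] shows that Kong's determinant mechanism is weakly truthful against strategies that coordinate reports across tasks. These results do not determine which maximal constraints general multi-task mechanisms can implement.

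**Our Results.** We show that the answer is the same for every number of i.i.d. tasks. A maximal constraint has a strictly truthful $T$-task mechanism if and only if it is a power diagram (Theorem 3.1). The payment rule is arbitrary, and the agent may choose her reports after seeing all of her signals. The characterization of Frongillo and Witkowski is the case of one task and one peer.

The theorem needs strictness at only one belief model. It also covers agents restricted to one per-task strategy, provided the incentive at that belief model does not vanish as the prior varies. Sections 3–5 give the proof. Section 6 shows that the impossibility survives small relaxations when the number of tasks and the incentive margin are fixed. It also gives examples in which extra tasks do help once maximality or the condition on the prior is removed.

Several ingredients come from earlier work. Fixing the other tasks to obtain a single-task mechanism is in the spirit of Zheng et al. [2021]. We study the expected payment as a polynomial, as do Kong [2026] and Aznag et al. [2026]. Our Lemma 4.1 parallels Kong's use of reversible merging and of an empty row as a reference; here, rows can be merged reversibly only on cell boundaries. Describing power diagrams by liftings is classical [Aurenhammer 1987; Rybnikov 1999; Borgwardt and Frongillo 2019]. The new steps are to obtain liftings from posteriors placed along a forest of cell boundaries, and to use them to rule out every possible obstruction.

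## 2. PRELIMINARIES

### 2.1. Model

We fix one agent and suppose that her peers report truthfully. There are $T\ge1$ tasks. On each task she observes a signal in $[m]=\{1,\dots,m\}$, and her peers' reports form an outcome in $[\ell]$, where $m,\ell\ge2$. With one peer $\ell=m$, and with $k$ peers we may take $\ell=m^k$.

Let $\Delta_\ell$ be the simplex of distributions on $[\ell]$. A *belief model* is a tuple $p=(p_1,\dots,p_m)$, where $p_a\in\Delta_\ell$ is the agent's posterior over the outcome after signal $a$. She regards the tasks as i.i.d. Thus, given signals $\mathbf s\in[m]^T$, the outcomes $Y_1,\dots,Y_T$ are independent with $Y_t\sim p_{s_t}$. A *prior* is a distribution $\lambda\in\Delta_m$ of her own signal.

### 2.2. Peer Prediction Mechanisms

*Definition 2.1.* A (minimal) *$T$-task mechanism* is a function $M:[m]^T\times[\ell]^T\to\mathbb R$. The expected payment for reports $\mathbf x$ given signals $\mathbf s$ is
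$$U_p(\mathbf x\mid\mathbf s)=\sum_{\mathbf y}M(\mathbf x,\mathbf y)\prod_{t=1}^T p_{s_t}(y_t).$$
The mechanism is *truthful at $p$* if $U_p(\mathbf s\mid\mathbf s)>U_p(\mathbf x\mid\mathbf s)$ for all $\mathbf s$ and all $\mathbf x\ne\mathbf s$. It is *weakly truthful at $p$* if these inequalities hold weakly.

For $T=1$ this is the notion of Frongillo and Witkowski. In general, it says that honesty is the unique best response under any full-support prior.

Much of the multi-task literature allows only *consistent* strategies, which apply one kernel $\sigma:[m]\to\Delta_m$ independently to each task. We write $L_{p,\lambda}(\sigma)$ for the ex ante expected payment under honesty minus that under $\sigma$. We write $\rho_\lambda(\sigma)=\sum_a\lambda_a(1-\sigma(a\mid a))$ for the probability of lying on a given task.

### 2.3. Belief Model Constraints and Power Diagrams

*Definition 2.2.* A *belief model constraint* $\mathcal D=(D_1,\dots,D_m)$ consists of nonempty, disjoint, relatively open subsets of $\Delta_\ell$. It is *maximal* if their union is dense. We write $p\in\mathcal D$ if $p_a\in D_a$ for all $a$.

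A power diagram with sites $v^a\in\mathbb R^\ell$ and weights $w(a)$ puts $q$ in cell $a$ when $a$ is the unique minimizer of $\|q-v^a\|^2-w(a)$. We say that $\mathcal D$ *is a power diagram* if each $D_a$ lies in cell $a$ of such a diagram. For maximal $\mathcal D$, each $D_a$ is then dense in its cell.

Expanding the squares, as in Theorem 3.4 of Frongillo and Witkowski [2017], shows that $\mathcal D$ is a power diagram if and only if there are $g_1,\dots,g_m\in\mathbb R^\ell$ with
$$(g_a-g_b)\cdot q>0\qquad\text{for all }a\ne b\text{ and }q\in D_a. \tag{1}$$

*Example 2.3.* For $m=\ell=3$, consider the T-shaped maximal constraint
$$D_1=\{q(1)>\tfrac12\},\quad D_2=\{q(1)<\tfrac12,\ q(2)>q(3)\},\quad D_3=\{q(1)<\tfrac12,\ q(3)>q(2)\}.$$
It is not a power diagram. In (1), both $g_1-g_2$ and $g_1-g_3$ would be multiples of $(1,-1,-1)$. Then so would $g_2-g_3$, which could not change sign between $D_2$ and $D_3$.

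## 3. MULTI-TASK MECHANISMS AND POWER DIAGRAMS

### 3.1. Equivalence to Power Diagrams

Suppose the agent sees signal $c$ on every task but the first, and reports those tasks honestly. What remains is a single-task mechanism, so one might hope to apply the single-task characterization. However, all tasks share one belief model. Fixing the other tasks also fixes the posterior $p_c$, so the remaining mechanism need only handle one point of $D_c$, and it may change with that point.

Example 6.2 shows that mechanisms can exploit this freedom. Our main theorem says that it gains them nothing on maximal constraints.

**THEOREM 3.1.** *Let $\mathcal D$ be a maximal belief model constraint and let $T\ge1$. The following are equivalent.*

*(i) $\mathcal D$ is a power diagram.*

*(ii) Some $T$-task mechanism is truthful at every $p\in\mathcal D$.*

*(iii) Some $T$-task mechanism is weakly truthful at every $p\in\mathcal D$ and truthful at one $p^*\in\mathcal D$.*

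*(iv) There are a $T$-task mechanism, a belief model $p^*\in\mathcal D$, and $\gamma>0$ such that, for all full-support priors $\lambda$ and consistent strategies $\sigma$,*
$$L_{p,\lambda}(\sigma)\ge0\ \text{ for all }p\in\mathcal D,\qquad\text{and}\qquad L_{p^*,\lambda}(\sigma)\ge\gamma\,\rho_\lambda(\sigma).$$

Three implications are immediate. Given (1), the mechanism $M(\mathbf x,\mathbf y)=\sum_t g_{x_t}(y_t)$ proves (ii), and (ii) implies (iii). Given (iii), let $\gamma$ be the smallest gap $U_{p^*}(\mathbf s\mid\mathbf s)-U_{p^*}(\mathbf x\mid\mathbf s)$ over $\mathbf x\ne\mathbf s$. The probability of lying on some task is at least $\rho_\lambda(\sigma)$, so (iv) follows.

The work lies in showing that (iv) implies (i). **From Section 3.2 through Section 5, we fix a maximal $\mathcal D$ and a mechanism satisfying (iv).**

Condition (iv) also covers designs in which peers answer additional tasks that the agent does not see. These are mechanisms that ignore some of her reports.

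*Remark 3.2.* The equivalence of (i) and (ii) does not need the cells to be open. Suppose (ii) holds, and fix $q\in D_c$ and $a\ne c$. Hold tasks $2,\dots,T$ at signal $c$ and posterior $q$, reported honestly. The advantage of reporting $c$ over $a$ on task 1 is affine in that task's posterior, positive at $q$, and negative on $D_a$. Hence $q\notin\operatorname{cl}D_a$.

The open sets $D_c'=\Delta_\ell\setminus\bigcup_{a\ne c}\operatorname{cl}D_a$ therefore form a maximal constraint with $D_c\subseteq D_c'\subseteq\operatorname{cl}D_c$. By continuity it satisfies (iii), so the theorem applies to it and gives (1).

### 3.2. The Payment Polynomial

A *state* is a tuple $J=(J_1,\dots,J_m)$ of *rows* in $\mathbb R^\ell$. We write $[q]_a$ for the state with $q$ in row $a$ and zeros elsewhere. Define
$$\Phi(J)=\sum_{\mathbf x,\mathbf y}M(\mathbf x,\mathbf y)\prod_{t=1}^T J_{x_t}(y_t).$$
If $J$ is the joint distribution of a report and an outcome under a consistent strategy, then $\Phi(J)$ is the expected payment. Let $G_a(J)\in\mathbb R^\ell$ be the gradient of $\Phi$ with respect to row $a$.

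Let $C_a$ be the closure of the cone generated by $D_a$. These cones cover $\mathbb R^\ell_{\ge0}$, and each is the closure of its interior. A state is *admissible* if $J_a\in C_a$ for all $a$.

**LEMMA 3.3.** *If $J$ is admissible, $q\in C_a$, and $J_a$ is a nonnegative multiple of $q$, then*
$$(G_a(J)-G_b(J))\cdot q\ge0\qquad\text{for all }b. \tag{2}$$
*Moreover, there is a dense open set of points in $\mathbb R^\ell$, which we call generic, with the following property. For every $c$ and every generic $q\in C_c$, the vectors $g_x=G_x([q]_c)$ satisfy:*

*(F1) if $a\ne c$ and $b\ne a$, then $g_a-g_b$ is nonzero, and nonnegative on $C_a$;*

*(F2) if $b\ne c$, then $(g_c-g_b)\cdot q>0$.*

We call $g$ the mechanism *frozen* at $(c,q)$. Note that when row $a$ is zero, (2) holds for every $q\in C_a$.

PROOF. Let $J_x=\lambda_xp_x$ with $p\in\mathcal D$ and $\lambda$ of full support, and let $a\ne b$. Reporting $b$ on signal $a$ with probability $\varepsilon$ changes $J$ to $J-\varepsilon[J_a]_a+\varepsilon[J_a]_b$, and has $\rho_\lambda=\varepsilon\lambda_a$. Dividing the loss by $\varepsilon\lambda_a$ and letting $\varepsilon\to0$ gives
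$$(G_a(J)-G_b(J))\cdot p_a\ge0,$$
with lower bound $\gamma$ when $p=p^*$. Continuity and homogeneity give (2).

The bound $\gamma$ also extends by continuity to all priors. Taking $\lambda$ concentrated on $c$ shows that, at $q=p^*_c$,
$$(G_c-G_b)([q]_c)\cdot q\ne0\quad(b\ne c),\qquad (G_a-G_b)([q]_c)\ne0\quad(a\ne c,\ b\ne a).$$
These expressions are polynomial in $q$. They are therefore simultaneously nonzero, for all $c$, on a dense open set. Combining this with (2) gives (F1) and (F2). □

### 3.3. Cells and Liftings

**LEMMA 3.4.** *Each $C_a$ is convex, and its interior meets no other $C_c$.*

PROOF. Let $c\ne a$ and freeze at a generic $q\in C_c$. The vector $g_c-g_a$ is positive at $q$ and nonpositive on $C_a$, so $q\notin\operatorname{conv}C_a$. Generic points are dense in $C_c$, so the interior of $\operatorname{conv}C_a$ misses $C_c$. As this holds for all $c\ne a$, that interior lies in $C_a$. Taking closures gives $\operatorname{conv}C_a\subseteq C_a$. □

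Call $a$ and $b$ *adjacent* if $F_{ab}=C_a\cap C_b$ has dimension $\ell-1$. This defines a graph $\Gamma$ on $[m]$, with neighborhoods $N(a)$. For an edge $ab$, we use the following notation:

- $H_{ab}$ is the hyperplane spanned by $F_{ab}$.
- $F^\circ_{ab}$ is the relative interior of $F_{ab}$.
- $h_{ab}=-h_{ba}$ is the unit normal of $H_{ab}$ that is nonnegative on $C_a$.

Let $\Omega=\mathbb R^\ell_{>0}$. We use two standard facts about convex tilings, proved in Appendix A.

**(G1)** $C_a=\{q\in\mathbb R^\ell_{\ge0}:h_{ab}\cdot q\ge0\text{ for all }b\in N(a)\}$. For $b\in N(a)$, we have $F^\circ_{ab}\subseteq\Omega$, and $C_a\cap H_{ab}$ is the union of the sets $F_{ax}$ with $H_{ax}=H_{ab}$.

**(G2)** For $a\ne b$ and a dense set of $q\in C_a$, there is a path $a=c_0,\dots,c_k=b$ in $\Gamma$ with $h_{c_ic_{i+1}}\cdot q>0$ for all $i$. In particular, $\Gamma$ is connected.

*Definition 3.5.* A *lifting* of $S\subseteq[m]$ is a family $(g_x)_{x\in S}$ in $\mathbb R^\ell$ such that $g_x-g_y$ is a nonnegative multiple of $h_{xy}$ for each edge $xy$ within $S$. It is *strict* if all these multiples are positive. An edge $ab$ is *flat* if $g_a=g_b$ in every lifting of $[m]$.

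We will repeatedly use one observation. If $g_x-g_y$ is nonnegative on $C_x$ and nonpositive on $C_y$, then it vanishes on $F_{xy}$, and so is a nonnegative multiple of $h_{xy}$.

**LEMMA 3.6.** *Every proper subset of $[m]$ has a strict lifting. If $[m]$ has a strict lifting, then $\mathcal D$ is a power diagram. If it has none, then some edge is flat.*

PROOF. By (F1), a mechanism frozen at $c$ is a strict lifting of $[m]\setminus\{c\}$. This proves the first claim.

Let $g$ be a strict lifting of $[m]$. Summing along the paths in (G2) shows that $g_a-g_b$ is positive on a dense subset of $C_a$. It is thus nonnegative on $C_a$ and, by symmetry, negative at some $q'\in\Delta_\ell$. If it vanished at $q\in D_a$, it would be negative at nearby points of the segment from $q$ to $q'$. Those points lie in $D_a$, which is a contradiction. Hence (1) holds.

Finally, liftings are closed under addition. If no edge is flat, adding one lifting for each edge gives a strict lifting. □

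**LEMMA 3.7.** *If $m\ge4$, the hyperplanes $H_{ax}$ for $x\in N(a)$ are distinct, and any three of their normals are linearly independent.*

PROOF. Suppose $H_{ax}=H_{ay}$ with $x\ne y$, and freeze at some $c\notin\{a,x,y\}$. Then $g_x-g_y$ is a multiple of $h_{ax}$. By (F1), it is positive on the interior of $C_x$ and negative on the interior of $C_y$. But these cells lie on the same side of $H_{ax}$, a contradiction.

Now suppose $\sum_{i=1}^3\alpha_ih_{ax_i}=0$ for distinct neighbors $x_i$. At a point of $F^\circ_{ax_1}$, the first normal vanishes and the other two are positive. So $\alpha_2$ and $\alpha_3$ have opposite signs or are both zero. The same holds for each pair, which forces all three to be zero. □

Whenever $H_{ab}\ne H_{ad}$, the set $F^\circ_{ab}+F^\circ_{ad}$ is open in $\mathbb R^\ell$ and contained in $C_a$. We can then choose a generic point
$$q=u+v\in C_a,\qquad u\in F^\circ_{ab},\quad v\in F^\circ_{ad}. \tag{3}$$

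## 4. FLAT EDGES

A frozen mechanism lifts every cell but one. To lift all cells at once, we place the posteriors on cell boundaries. A posterior on a boundary can be assigned to either neighboring signal, so either row can be emptied without changing the payment. We use this to show that a flat edge has a very restricted neighborhood in $\Gamma$.

### 4.1. Liftings from Boundary Posteriors

**LEMMA 4.1.** *Let $ab$ be an edge, let $J$ be a state with $J_a=J_b=0$, and let $r\in H_{ab}$. Put $J^a=J+[r]_a$ and $J^b=J+[r]_b$.*

*(a) $\Phi(J^a)=\Phi(J^b)$, and $G_x(J^a)=G_x(J^b)$ for all $x\notin\{a,b\}$.*

*If $J$ is admissible and $r\in F^\circ_{ab}$, then in addition:*

*(b) $G_a(J^a)-G_b(J^a)$ is a nonnegative multiple of $h_{ab}$;*

*(c) $G_a(J^b)-G_b(J^a)$ is a nonnegative multiple of $h_{ab}$.*

PROOF. First let $J$ be admissible and $r\in F_{ab}$. The segment from $J^a$ to $J^b$ is admissible. Applying (2) at $a$ and at $b$, with $q=r$, shows that $\Phi$ is constant on it.

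The identity $\Phi(J^a)=\Phi(J^b)$ is polynomial, and we have proved it on a set with nonempty interior in the space of pairs $(J,r)$. It therefore holds for all such pairs. Differentiating in row $x$ proves (a). Differentiating in $r$ shows that $G_a(J^a)$ and $G_b(J^b)$ agree as linear functions on $H_{ab}$.

For (b), row $b$ of $J^a$ is zero, so $G_b(J^a)-G_a(J^a)$ is nonnegative on $C_b$. By (2) at $a$, it is nonpositive at $r$. It thus vanishes at a relative interior point of $F_{ab}$, and hence on all of $H_{ab}$. This proves (b).

For (c), combine (b), its version with $a$ and $b$ exchanged, and the agreement of $G_a(J^a)$ with $G_b(J^b)$. Together they show that $G_a(J^b)-G_b(J^a)$ vanishes on $H_{ab}$. It remains to find its sign.

Take $z\in C_a$ and $\varepsilon\ge0$. Starting from $J^b+[\varepsilon z]_a$, move $r$ gradually from row $b$ to row $a$. The states remain admissible, and by (2) at $b$ the value of $\Phi$ does not increase. Hence
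$$\Phi(J^b+[\varepsilon z]_a)\ge\Phi(J^a+[\varepsilon z]_a),$$
with equality at $\varepsilon=0$. Differentiating at zero and using (b) gives
$$G_a(J^b)\cdot z\ge G_a(J^a)\cdot z\ge G_b(J^a)\cdot z.\qquad\square$$

We now do this on several boundaries at once. Let $E$ be a set of edges such that every component of $([m],E)$ is a tree and is an induced subgraph of $\Gamma$. Isolated vertices count as components.

A *load* is a family $R=(r_e)_{e\in E}$ with $r_e\in H_e$. It is *interior* if $r_e\in F_e^\circ$ for every $e$. Given a root in each component, the *placement* of $R$ is the state that puts each $r_e$ in the row of the endpoint of $e$ farther from the root. The rows of the roots are zero.

**LEMMA 4.2.** *The value $\Psi(R)$ of $\Phi$ at a placement of $R$ does not depend on the roots. For each interior load $R$, there is a lifting $g$ of $[m]$ such that the derivative of $\Psi$ at $R$ in direction $(\delta_e)_{e\in E}$ is*
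$$\sum_{e\in E}g_{x(e)}\cdot\delta_e, \tag{4}$$
*where $x(e)$ may be either endpoint of $e$.*

PROOF. Moving a root across an edge $e\in E$ moves $r_e$ from one endpoint to the other and changes nothing else. The first claim follows from Lemma 4.1(a).

Let $g_x$ be the value of $G_x$ at a placement in which $x$ is a root. By Lemma 4.1(a), it does not depend on the roots of the other components. We check the lifting condition on each edge $xy$ of $\Gamma$.

If $x$ and $y$ lie in different components, make both roots. Their rows are zero, so by (2), $g_x-g_y$ is nonnegative on $C_x$ and nonpositive on $C_y$. If they lie in the same component, then $xy\in E$ because the component is induced, and Lemma 4.1(c) applies. Thus $g$ is a lifting.

For $e=xy\in E$, root its component at $x$, so that $r_e$ lies in row $y$. The derivative in direction $\delta_e\in H_e$ is $G_y\cdot\delta_e$. By Lemma 4.1(b), this equals $G_x\cdot\delta_e=g_x\cdot\delta_e$. □

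### 4.2. The Neighborhood of a Flat Edge

The idea of the next proof is to join two placements by two routes. The first route stays among placements, and $\Phi$ is constant on it because the edge $ab$ is flat. The second route passes through the interior of $C_a$, and $\Phi$ cannot increase along it. It follows that $\Phi$ is constant on the second route too, which makes a lie from $a$ to $b$ free.

**LEMMA 4.3.** *Let $ab$ be a flat edge and let $d\in N(a)\setminus\{b\}$. Then:*

*(a) $N(b)\setminus\{a,d\}$ is a clique;*

*(b) there is no $x$ such that $d,a,b,x$ is an induced path.*

PROOF. If either claim fails, then $m\ge4$, so Lemma 3.7 applies. Choose a generic $q=u+v$ as in (3). In each case we derive
$$(G_a-G_b)([q]_a)\cdot q=0, \tag{5}$$
which contradicts (F2).

*(a)* Suppose $x,y\in N(b)\setminus\{a,d\}$ are distinct and nonadjacent. Apply Lemma 4.2 to $E=\{ad,bx,by\}$, with roots $a$ and $b$.

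Since $H_{bx}+H_{by}=\mathbb R^\ell$, we can fix a linear decomposition $z=z'+z''$ of all vectors $z$, with $z'\in H_{bx}$ and $z''\in H_{by}$. Write $\langle z\rangle=[z']_x+[z'']_y$. Take $\alpha>0$, $r_x\in F^\circ_{bx}$, and $r_y\in F^\circ_{by}$, and set
$$B=[\alpha v]_d+[r_x]_x+[r_y]_y.$$
For small $\tau>0$, define
$$J^0=B+\tau([v]_d+\langle u\rangle),\qquad J^1=B+\tau[q]_a,\qquad J^2=B+\tau\langle q\rangle.$$

Every state in the triangle they span is admissible. Row $b$ is zero, row $a$ is a nonnegative multiple of $q$, and row $d$ is a positive multiple of $v$. Rows $x$ and $y$ lie in $F^\circ_{bx}$ and $F^\circ_{by}$. By Lemma 4.1(b), the derivative of $\Phi$ in direction $\langle z\rangle$ is therefore $G_b\cdot z$.

Up to the factor $\tau$, the derivatives of $\Phi$ along the three sides are as follows.

- From $J^0$ to $J^1$, the derivative is $(G_a-G_d)\cdot v+(G_a-G_b)\cdot u$. Both terms are nonpositive, by (2) at $d$ and at $b$.
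- From $J^1$ to $J^2$, it is $-(G_a-G_b)\cdot q$. This is nonpositive by (2) at $a$.
- From $J^0$ to $J^2$, the states are placements of interior loads, and the direction is $\langle v\rangle-[v]_d$. By (4), the derivative at each point is $(g_b-g_a)\cdot v$ for some lifting $g$. This is zero because $ab$ is flat.

Thus $\Phi(J^0)\ge\Phi(J^1)\ge\Phi(J^2)=\Phi(J^0)$. So $\Phi$ is constant on the second side, and
$$(G_a-G_b)(B+\tau[q]_a)\cdot q=0.$$
This is a polynomial identity on a nonempty open set of parameters $(\alpha,r_x,r_y,\tau)\in\mathbb R\times H_{bx}\times H_{by}\times\mathbb R$. It therefore holds for all parameters. Taking $B=0$ and $\tau=1$ gives (5).

*(b)* Suppose $d,a,b,x$ is an induced path. Apply Lemma 4.2 to $E=\{da,ab,bx\}$, with root $b$. Write $v=v'+v''$ with $v'\in H_{ab}$ and $v''\in H_{bx}$. Take $\alpha,\beta>0$ and $r\in F^\circ_{bx}$, and set
$$B=[\alpha v]_d+[\beta u]_a+[r]_x.$$
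Choose $\tau>0$ small enough that $w=\beta u+\tau v'\in F^\circ_{ab}$ and $r+\tau v''\in F^\circ_{bx}$. Define
$$J^0=B+\tau[v]_d,\qquad J^1=B+\tau[v]_a,\qquad J^2=B+\tau([v']_a+[v'']_x).$$
Again the triangle is admissible and row $b$ is zero. Up to the factor $\tau$, the derivatives are as follows.

- From $J^0$ to $J^1$, the derivative is $(G_a-G_d)\cdot v\le0$, by (2) at $d$.
- From $J^1$ to $J^2$, it is $-(G_a-G_b)\cdot v''$, by Lemma 4.1(b) for the edge $bx$. On this side $J_a=w+\theta v''$ with $0\le\theta\le\tau$, and
$$\theta\,(G_a-G_b)\cdot v''=(G_a-G_b)\cdot J_a+(G_b-G_a)\cdot w. \tag{6}$$
Both terms on the right are nonnegative, by (2) at $a$ and at $b$. So the derivative is nonpositive for $\theta>0$.
- From $J^0$ to $J^2$, the states are placements of interior loads. By (4), the derivative is $-g_a\cdot v+g_b\cdot v'+g_b\cdot v''=0$.

As before, $\Phi$ is constant on the second side. Both terms on the right of (6) then vanish at $J^1$, so
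$$(G_a-G_b)(J^1)\cdot(\beta u+\tau v)=0.$$
This polynomial identity holds on a nonempty open set of $(\alpha,\beta,r,\tau)$, and hence everywhere. Taking $\alpha=0$, $r=0$, and $\beta=\tau=1$ gives (5). □

## 5. CONSTRUCTING THE DIAGRAM

We now combine the strict liftings of proper subsets into a strict lifting of $[m]$. Two liftings can be glued along a set on which they are unique up to positive-affine transformation.

### 5.1. Gluing Liftings

Call $S\subsetneq[m]$ *rigid* if it has a strict lifting $g$ such that every lifting of $S$ has the form $(\alpha g_x+f)_{x\in S}$, with $\alpha\ge0$ and $f\in\mathbb R^\ell$. Any two strict liftings of a rigid set are related by such a transformation with $\alpha>0$.

**LEMMA 5.1.** *If $S$ is rigid, $z\notin S$ is adjacent to both ends of an edge in $S$, and $S\cup\{z\}\ne[m]$, then $S\cup\{z\}$ is rigid. Every nonempty clique other than $[m]$ is rigid. If $m\ge4$, a triangle with one flat edge has three flat edges.*

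PROOF. Let $xy$ be the edge, and let $g$ be a strict lifting of $S\cup\{z\}$. The normals $h_{zx}$ and $h_{zy}$ are independent. Otherwise $g_x-g_y$ would be parallel to them, and three cells would lie pairwise on opposite sides of one hyperplane.

Any lifting $g'$ of $S\cup\{z\}$ equals $\alpha g+f$ on $S$, for some $\alpha\ge0$ and $f$. The vector $g'_z-\alpha g_z-f$ is a multiple of both $h_{zx}$ and $h_{zy}$, so it is zero. This proves the first claim.

Single vertices and edges are rigid when they are proper subsets, so the claim for cliques follows by induction. On a rigid triangle with a flat edge, every lifting of $[m]$ has $\alpha=0$. □

**LEMMA 5.2.** *Suppose $[m]$ has no strict lifting. Then deleting a clique never disconnects $\Gamma$, and every vertex has degree at least three.*

PROOF. Suppose that deleting a clique $Q$ leaves nonempty sets $A$ and $A'$ with no edges between them. Take strict liftings of the proper subsets $A\cup Q$ and $A'\cup Q$. Since $Q$ is rigid, we can transform one to agree with the other on $Q$. Together they form a strict lifting of $[m]$, a contradiction.

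A single edge has a strict lifting, so $m\ge3$. There is no cut vertex, so all degrees are at least two. Suppose $N(a)=\{b,d\}$.

We may assume $H_{ab}\ne H_{ad}$. For $m\ge4$, this is Lemma 3.7. For $m=3$, the graph is a triangle whose three hyperplanes cannot all coincide, and we choose $a$ accordingly. By (G1),
$$F_{ab}=C_a\cap H_{ab},\qquad F_{ad}=C_a\cap H_{ad}.$$
Let $K=H_{ab}\cap H_{ad}$.

*Case 1: $K\cap\Omega=\emptyset$.* The normal $h_{ad}$ has no zero on the convex set $H_{ab}\cap\Omega$, and it is nonnegative on $F^\circ_{ab}$. It is thus positive on all of $H_{ab}\cap\Omega$, and (G1) gives $H_{ab}\cap\Omega\subseteq F_{ab}$.

No cell has an interior point in $F_{ab}$, so each cell lies on one side of $H_{ab}$. Suppose an edge $xy$ joins the two sides. Then $F^\circ_{xy}\subseteq H_{ab}\cap\Omega\subseteq C_a\cap C_b$. Since $C_x\cup C_y$ contains a neighborhood of each point of $F^\circ_{xy}$, we get $\{x,y\}=\{a,b\}$. Deleting $a$ therefore separates $b$ from $d$, a contradiction.

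*Case 2: $K\cap\Omega\ne\emptyset$.* By (G1), $K\cap\Omega\subseteq C_b\cap C_d$. Choose $q=u+v$ as in (3), and let $g$ be frozen at $(a,q)$. By (F1), $g_b-g_d$ vanishes on $K\cap\Omega$, and hence on $K$. So there are real numbers $\alpha,\beta$ with
$$g'_a:=g_b+\alpha h_{ab}=g_d+\beta h_{ad}.$$
By (F1) and then (F2),
$$g_a'\cdot q=g_b\cdot u+g_d\cdot v\ \ge\ g_a\cdot u+g_a\cdot v\ =\ g_a\cdot q\ >\ \max\{g_b\cdot q,\ g_d\cdot q\}.$$
Since $q\in C_a$, this forces $\alpha,\beta>0$. Replacing $g_a$ with $g'_a$ gives a strict lifting of $[m]$, a contradiction. □

### 5.2. Completing the Proof

PROOF OF THEOREM 3.1. It remains to show that (iv) implies (i). By Lemma 3.6, it suffices to find a strict lifting of $[m]$. Suppose there is none. Then some edge is flat, and Lemma 5.2 applies. In particular, $m\ge4$.

*Step 1: for every flat edge $ab$, the set $N(b)\setminus\{a\}$ is a clique.*

Suppose it contains distinct nonadjacent vertices $x,y$. By Lemma 4.3(a), every neighbor of $a$ other than $b$ is $x$ or $y$. Degrees are at least three, so $N(a)=\{b,x,y\}$. Exchanging $a$ and $b$ gives $N(b)=\{a,x,y\}$.

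The triangle $abx$ shows that $ax$ is flat. The vertex $x$ has a neighbor $z\notin\{a,b\}$. We have $z\ne y$, so $z$ is not adjacent to $b$. But Lemma 4.3(a), applied to the flat edge $ax$ with $d=y$, says that $N(x)\setminus\{a,y\}$ is a clique. This set contains $b$ and $z$, a contradiction.

*Step 2: for a flat edge $ab$, the set $Q=[m]\setminus\{a,b\}$ is a clique.*

Consider two vertices of $Q'=(N(a)\cup N(b))\setminus\{a,b\}$. If both lie in $N(a)$, or both in $N(b)$, they are adjacent by Step 1. Otherwise they are adjacent by Lemma 4.3(b). So $Q'$ is a clique. Deleting it separates $\{a,b\}$ from any remaining vertices, so Lemma 5.2 gives $Q'=Q$.

Fix a flat edge $ab$ and distinct vertices $d,d'\in N(a)\setminus\{b\}$.

*Step 3: the set $[m]\setminus\{a,c\}$ is rigid for each $c\in\{b,d,d'\}$.*

For $c=b$, this set is the clique $Q$. For the other two choices of $c$, we distinguish two cases.

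Suppose first that $a$ and $b$ have a common neighbor $w$. Then $aw$ is flat, so $N(a)\setminus\{w\}$ is a clique by Step 1. This clique contains $b$, so every other neighbor of $a$ is adjacent to $b$. By symmetry, every other neighbor of $b$ is adjacent to $a$. Since $Q'=Q$, the graph $\Gamma$ is complete, and Lemma 5.1 applies.

Otherwise, $b$ has two neighbors in $Q\setminus\{d,d'\}$. It is then adjacent to both ends of an edge of the clique $Q\setminus\{c\}$, and Lemma 5.1 applies again.

*Step 4: the final lifting.*

Let $g$ be a strict lifting of $[m]\setminus\{a\}$. For each $c\in\{b,d,d'\}$, take a strict lifting of $[m]\setminus\{c\}$. By Step 3, we can transform it to agree with $g$ on $[m]\setminus\{a,c\}$. Let $z_c$ be its vector at $a$. Then
$$z_c-g_x\ \text{ is a positive multiple of }h_{ax}\qquad\text{for all }x\in N(a)\setminus\{c\}. \tag{7}$$
It follows that
$$z_d-z_{d'}\in\mathbb R\,h_{ab},\qquad z_{d'}-z_b\in\mathbb R\,h_{ad},\qquad z_b-z_d\in\mathbb R\,h_{ad'}.$$
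These three vectors sum to zero, and the three normals are independent by Lemma 3.7. Hence $z_b=z_d=z_{d'}$. By (7), assigning this common vector to $a$ extends $g$ to a strict lifting of $[m]$. This contradiction completes the proof. □

## 6. ROBUSTNESS AND TIGHTNESS

### 6.1. Approximate Truthfulness

The proof uses posteriors on cell boundaries, so one might try to escape it by tolerating small violations or by excluding beliefs near those boundaries. For a fixed number of tasks and a fixed incentive margin, sufficiently small relaxations of either kind do not help.

**COROLLARY 6.1.** *Let $\mathcal D$ be maximal and not a power diagram. Fix $T\ge1$, $p^*\in\mathcal D$, and $\gamma>0$. There are $\varepsilon>0$ and a finite set $\mathcal P$ of belief models in $\mathcal D$ with the following property. If a $T$-task mechanism has payments in $[0,1]$ and*
$$U_{p^*}(\mathbf s\mid\mathbf s)\ge U_{p^*}(\mathbf x\mid\mathbf s)+\gamma\qquad\text{for all }\mathbf x\ne\mathbf s,$$
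*then at some $p\in\mathcal P$, some misreport gains more than $\varepsilon$.*

PROOF. The mechanisms satisfying the hypothesis form a compact set. For each $p\in\mathcal D$ and $\varepsilon>0$, those in which no misreport at $p$ gains more than $\varepsilon$ form a closed subset. A mechanism in all these subsets would satisfy Theorem 3.1(iii). Their intersection is therefore empty, and so is some finite subintersection. Take its belief models and its smallest $\varepsilon$. □

The finitely many posteriors in $\mathcal P$ lie in open cells. They remain allowed when sufficiently thin strips around the cell boundaries are removed.

### 6.2. Two Examples

We first show that Theorem 3.1 needs maximality.

*Example 6.2.* Let $m=2$ and $\ell=3$, as when the outcome counts the positive reports of two peers. Put $\xi=(0,-4,4)$ and $\eta=(4,-2,-2)$, and give a posterior $q$ the coordinates $(\xi\cdot q,\eta\cdot q)$. Allow the two posteriors $(\pm1,0)$ after signal 1, and the two posteriors $(0,\pm1)$ after signal 2. The convex hulls of these pairs meet, so (1) is impossible.

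For $T=3$, pay the following amount for each pair of tasks $t<t'$:

- $\xi(y_t)\xi(y_{t'})-\frac12$ if both reports are 1;
- $\eta(y_t)\eta(y_{t'})-\frac12$ if both reports are 2;
- $0$ if the reports differ.

A pair with equal reports earns $\frac12$ in expectation if both are honest, and $-\frac12$ otherwise. Honesty thus maximizes the payment on every pair.

Any optimal report must be honest on pairs with equal signals, and must differ on pairs with different signals. Among three binary signals two are equal, so these conditions determine all three reports. The mechanism is therefore truthful. By continuity, it remains truthful on small open neighborhoods of the four posteriors.

We next show that the margin in condition (iv) cannot be allowed to depend on the prior.

*Example 6.3.* Take the constraint of Example 2.3, with $\eta=(1,-1,-1)$ and $\xi=(0,-1,1)$. For $T=2$, define
$$M(\mathbf x,\mathbf y)=\mathbb 1\{x_1=1\}\,\eta(y_1)\,W(x_2,y_2)+\mathbb 1\{x_2=1\}\,\eta(y_2)\,W(x_1,y_1),$$
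where
$$W(1,y)=3,\qquad W(2,y)=4-\xi(y),\qquad W(3,y)=4+\xi(y).$$
Write $\bar\eta_t=\eta\cdot p_{s_t}$ and $\bar\xi_t=\xi\cdot p_{s_t}$. Up to exchanging the tasks, there are three cases.

- *Both signals are 1.* Then $\bar\eta_1=\bar\eta_2>0$. Honesty earns $6\bar\eta_1$, one lie earns at most $5\bar\eta_1$, and two lies earn zero.
- *Only the first signal is 1.* Then $\bar\eta_1>0>\bar\eta_2$, and honesty earns $\bar\eta_1(4+|\bar\xi_2|)$. Exchanging 2 and 3 on the second task earns $\bar\eta_1(4-|\bar\xi_2|)$, which is less because $\bar\xi_2\ne0$. Reporting $(1,1)$ earns less than $3\bar\eta_1$, and every other report earns at most zero.
- *Neither signal is 1.* Honesty earns zero, and no report earns more.

So $M$ is weakly truthful throughout $\mathcal D$, and every lie is strictly costly when some signal is 1. Under a full-support prior, any dishonest strategy that treats the tasks separately lies on such a signal vector with positive probability. Hence $L_{p,\lambda}(\sigma)>0$ for every $p\in\mathcal D$, every full-support $\lambda$, and every dishonest consistent $\sigma$.

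This example separates two notions of strict truthfulness. On full-support priors, two tasks suffice for the per-task notion of Zheng et al. [2021]. By Theorem 3.1, no number of tasks suffices once the agent may coordinate her reports.

## 7. DISCUSSION AND CONCLUSION

For a maximal belief model constraint, a strictly truthful mechanism on any finite number of i.i.d. tasks exists only if a single-task mechanism does. A designer can therefore settle the multi-task question by testing for a power diagram. For rational polyhedral cells, the linear program of Borgwardt and Frongillo [2019] does this in polynomial time.

The theorem concerns the existence of a truthful equilibrium. It does not limit other benefits of multiple tasks, such as making that equilibrium pay more than uninformative ones.

Two questions remain. Example 6.3 shows that more maximal constraints become implementable when only per-task strategies are considered and incentives may vanish as a signal becomes rare. We do not have a geometric description of that larger class. Also, Corollary 6.1 gives no rate, and it would be useful to know how its tolerance depends on the number of tasks.

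## A. PROOF OF (G1) AND (G2)

PROOF OF (G1). By Lemma 3.4, we can separate $C_a$ from each other cone by a hyperplane through the origin. Intersect the orthant with the resulting half-spaces containing $C_a$. The interior of this intersection misses every other cone, so the intersection equals $C_a$. Thus $C_a$ is polyhedral.

A convex subset of the orthant that lies in no coordinate hyperplane has its relative interior in $\Omega$. This applies to $F_{ab}$, since $H_{ab}$ has cells on both sides. It also applies to each facet of $C_a$ that does not lie in a coordinate hyperplane.

A relative interior point of such a facet is a limit of points of $\Omega\setminus C_a$, so it belongs to another cone. The facet is therefore covered by its finitely many closed intersections with the other cones, and those of dimension $\ell-1$ suffice. These are exactly the sets $F_{ax}$ spanning the facet's hyperplane. Since a polyhedral cone is cut out by its facets, (G1) follows. □

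PROOF OF (G2). Take $q$ in the interior of $C_a$ and outside every $H_{xy}$. Such points are dense in $C_a$.

For distinct nonadjacent $x,y$, the span of $q$ and $C_x\cap C_y$ is a proper subspace. Choose $q'$ in the interior of $C_b$ and outside these finitely many subspaces. The segment from $q$ to $q'$ then misses every such intersection, so it passes through a sequence of adjacent cells $a=c_0,\dots,c_k=b$.

The segment lies in none of the hyperplanes $H_{c_ic_{i+1}}$, and it crosses each from the side of $C_{c_i}$ to the side of $C_{c_{i+1}}$. Hence $h_{c_ic_{i+1}}\cdot q>0$ for every $i$. □
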